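# Invertible Neural Networks and Annealed MCMC Are Polynomially Equivalent

Claude

*Autonomous unpublished manuscript*

## Abstract

Invertible neural networks (INNs) serve as an offline substitute for Markov chain Monte Carlo (MCMC) in Bayesian inverse problems. Existing posterior guarantees assume that the model class already contains a good network. They do not say for which high-dimensional problems a good network of reasonable size exists.

We answer this question, up to polynomial factors, for problems with additive Gaussian noise. If annealed Metropolis–Hastings samples the posterior in polynomial time, then an INN with nine affine coupling layers and no padding approximates it in total variation. The first layer is the forward model, and the others have subnetworks of polynomial size and polynomial Lipschitz constant. Conversely, every such network yields an annealing path on which random-walk Metropolis mixes in polynomial time. As a consequence, variational training learns all these posteriors, including the regular log-concave ones, from polynomially many simulations and without realizability.

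Invertibility has a price at high accuracy. We exhibit problems on which rejection sampling needs $O(1)$ forward evaluations, while the optimal number for an INN with error $\epsilon$ is $\epsilon^{-2+o(1)}$.

## 1 Introduction

An INN (Ardizzone et al., 2019) is a bijection $T=(T_y,T_z)$ that sends an input $X$ to a predicted measurement and a latent variable. Given a measurement $y$, one draws a Gaussian $Z$ and uses $T^{-1}(y,Z)$ as a posterior sample. Shekhar et al. (2026) study the training objective

$$\mathbb E\|T_y(X)-Y\|^2+\lambda\,D\big(P_{Y,Z},P_{Y,T_z(X)}\big),\tag{1}$$

where the divergence $D$ is estimated with a class of critics. Their posterior bound assumes *realizability*: some bi-Lipschitz network in the class makes both terms exactly zero. Their motivation is to understand when a network trained offline can replace MCMC. That depends on which problems admit a small network with small loss, which is the subject of this paper.

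We use the setting of their comparison with MCMC. An unknown $M\in\mathbb R^d$, $d\ge2$, is observed through

$$Y=F(M)+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_{d_y})\text{ independent of }M,$$

with $F$ continuous. As in Zhang and Curtis (2021), the network input is $X=(M,\xi)$. The latent law is $\gamma=\mathcal N(0,I_d)$, and $\pi^y$ denotes the posterior of $M$. We consider networks of the form

$$T(m,\xi)=\big(y,\,S(m;y)\big),\qquad y=F(m)+\sigma\xi,\tag{2}$$

where each $S(\cdot\,;y)$ is a bijection of $\mathbb R^d$. The map $(m,\xi)\mapsto(m,y)$ is one affine coupling layer. The first term of (1) vanishes, and since bijections preserve total variation,

$$\operatorname{Err}(T):=\mathbb E_Y\,\mathrm{TV}\big(P_{X|Y},P_{T^{-1}(Y,Z)|Y}\big)=\mathbb E_Y\,\mathrm{TV}\big(S(\cdot\,;Y)_\#\pi^Y,\gamma\big)=\mathrm{TV}\big(P_{T(X)},P_{Y,Z}\big).\tag{3}$$

Unrolling a Markov chain does not produce such a network. A chain converges by forgetting its starting point and discarding its random numbers. A bijection has to retain all of its input, and must still turn $M$ into a Gaussian vector that is nearly independent of $Y$.

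### 1.1 Overview of our contributions

**A characterization.** Theorem 3.1 converts an annealed Metropolis–Hastings sampler into a network (2) of polynomial size, in which $S$ has eight coupling layers. Theorem 3.2 converts such a network back into an annealed random-walk sampler. The two methods therefore solve the same inverse problems with polynomial resources. The main idea is to use trajectories of the chain to match the regions under the graphs of two consecutive densities.

**Guarantees without realizability.** Proposition 3.1 verifies the annealing condition for log-concave posteriors in any dimension, and for arbitrary regular posteriors with a bounded number of unknowns. Theorem 3.3 shows that minimizing the empirical version of (1) then needs only polynomially many simulations.

**The price of invertibility.** An accurate INN also computes the marginal density of $Y$. Theorem 3.4 uses this to show that the exponent of $1/\epsilon$ in our count of forward evaluations is optimal.

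### 1.2 Organization of the paper

Section 2 discusses earlier work, and Section 3 states the results. Appendix A recalls two facts about isoperimetry. Appendix B proves Theorem 3.1, Appendix C proves the remaining results, and Appendix D contains two technical lemmas.

## 2 Related Works

**Posterior guarantees for INNs:** Ardizzone et al. (2019) treat networks with zero loss, Hagemann and Neumayer (2021) treat small population loss, and Shekhar et al. (2026) treat empirical risk minimization. The last two bound a Wasserstein distance after conditioning on a set of measurements. We condition on the measurement itself, use total variation, and prove that a good network exists.

**Expressive power of flows:** Coupling flows are universal (Teshima et al., 2020). Koehler et al. (2021) obtain Wasserstein universality with three layers by storing one block of coordinates in the digits of the other, a device we borrow. The closest expressivity result is that of Lee et al. (2021), who simulate Langevin dynamics to approximate strongly log-concave laws in Wasserstein distance. They need Gaussian padding and state no bound on the size. Their condition number, unlike ours, is independent of the accuracy. Iske and Schönlieb (2026) prove $L^1$ universality of bi-Lipschitz flows. None of these results gives polynomial size in high dimension or a matching necessary condition.

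**Invertible forms of MCMC:** Neal (2012) showed that a Markov transition can be written as a random permutation of the region under the graph of its target. Murray and Elliott (2012) gave a related construction. Our permutations in Appendix B.1 are a version of Neal's. Neal, and later Xu and Campbell (2025), use such maps to build mixtures of pushforwards on an enlarged space. The mixture is essential there, because a bijection that preserves the target cannot bring another law closer to it. We obtain a single bijection of the original space.

**Compression and counting:** Encoding an element by its rank is classical (Goldberg and Sipser, 1991). Trevisan et al. (2005) compress samplable sources using expander graphs or self-reducibility, and Ruan et al. (2021) turn Monte Carlo estimators into bits-back codes. Aharonov and Ta-Shma (2003) prepare quantum states from slowly varying Markov chains, and our equivalence can be read as a classical analogue. We erase intermediate results as in Bennett (1973). Our lower bound combines a coin-bias argument, used for normalizing constants by Ge et al. (2020), with an argument in the style of Yao's (1990) box problem.

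## 3 Main Results

Throughout, $\epsilon\in(0,1/2)$, and $C$ denotes a universal constant that may change between occurrences. The size parameter $A$ is always at least $\max\{d,d_y,1/\sigma,\mathbb E\|Y\|\}$.

### 3.1 Coupling networks and annealing schemes

Write $m=(u,v)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, where $d_1=\lfloor d/2\rfloor$ and $d_2=\lceil d/2\rceil$.

**Definition 3.1.** A *coupling layer* is a map
$$(u,v)\mapsto\big(u,\;a(u,y)\,v+t(u,y)\big),$$
or the same with $u$ and $v$ exchanged, or the inverse of such a map. The scalar $a\ge1$ and the vector $t$ are ReLU networks of arbitrary depth. The class $\mathcal T_A$ consists of the networks (2) in which $S$ is a composition of eight coupling layers, and every subnetwork:

- has at most $A$ units and $A$ nonzero weights, each with at most $A$ binary digits;
- is bounded by $A$ and is $A$-Lipschitz.

In particular, $\log|\mathcal T_A|\le CA^2$.

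**Definition 3.2.** A function on a box is *$A$-regular* if it is bounded by $A$, is $A$-Lipschitz, and, for each integer $b\ge1$, can be evaluated to within $2^{-b}$ on the grid of mesh $2^{-b}$ by a Boolean circuit with at most $A2^b$ gates.

Any polynomial-time evaluation algorithm meets the last requirement after $A$ is replaced by a power of $A$.

An *annealing scheme* consists of cubes $\mathcal B=[-R,R]^d$ and $\mathcal Y=[-R',R']^{d_y}$, potentials $U_0,\dots,U_K$ and proposal means $\mu_0,\dots,\mu_K$ on $\mathcal B\times\mathcal Y$, a step size $h$, and a run length $\tau$. Let $\pi_k^y\propto e^{-U_k(\cdot,y)}$ on $\mathcal B$. Let $P_k^y$ be the lazy Metropolis–Hastings kernel with target $\pi_k^y$ and proposal $\mathcal N(\mu_k(m,y),h^2I)$. This covers random-walk, Langevin and Crank–Nicolson proposals.

**Assumption 3.1** (size $A$, accuracy $\epsilon$)**.** There is an annealing scheme with positive integers $K,\tau,R,R'\le A$ and $h\in[1/A,1]$ that satisfies the following.

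- **(AN1): Endpoints.** $U_0=\|m\|^2/2$, and each of $\gamma(\mathcal B^c)$, $\mathbb P(Y\notin\mathcal Y)$ and $\mathbb E[\mathrm{TV}(\pi_K^Y,\pi^Y)\mathbf 1_{Y\in\mathcal Y}]$ is at most $\epsilon$.
- **(AN2): Slow variation.** $|U_{k+1}-U_k|\le1/4$.
- **(AN3): Mixing from a warm start.** For all $y\in\mathcal Y$ outside a set of $P_Y$-probability at most $\epsilon$, all $k$, and all probability measures $\nu\le2\pi_k^y$,
$$\mathrm{TV}\big(\nu(P_k^y)^\tau,\pi_k^y\big)\le(\epsilon/K)^2.$$
- **(AN4): Regularity.** Every $U_k$ and $\mu_k$ is $A$-regular.

These are the usual conditions for annealed MCMC. By (AN2), $\pi_k^y\le2\pi_{k+1}^y$. Starting from $\pi_0^y$ and running each kernel for $\tau$ steps therefore samples the posterior with average error $O(\epsilon)$.

### 3.2 The equivalence

**Theorem 3.1.** *Under Assumption 3.1 there is $T\in\mathcal T_{A'}$, with $A'=(A/\epsilon)^C$, such that $\operatorname{Err}(T)\le C\epsilon$. Its subnetworks simulate Boolean circuits that evaluate the functions $U_k$ and $\mu_k$ at most $CK^3\tau/\epsilon^2$ times in total.*

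**Theorem 3.2.** *If some $T\in\mathcal T_A$ has $\operatorname{Err}(T)\le\epsilon$, then Assumption 3.1 holds with size $(A/\epsilon)^C$, accuracy $2\epsilon$, and random-walk proposals $\mu_k(m,y)=m$.*

The proofs are in Appendices B and C.1.

**Remark 3.1.** The proof of Theorem 3.1 has three steps.

1. Each $\pi_k^y$ is represented by the lattice points under its graph. After the normalizing constants have been estimated, these sets have nearly equal cardinalities.
2. Two consecutive sets lie in a common larger set, on which the chain acts by permutations. With a time index added, the trajectories partition this set. By the ergodic theorem, a typical trajectory visits the two sets almost equally often. We match its $i$-th visit to one with its $i$-th visit to the other. This rule is efficient in both directions.
3. The matchings are composed, and eight coupling layers carry out the composite.

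No stage calls an earlier matching, so the costs of the stages add.

**Remark 3.2.** The path in Theorem 3.2 is built from the network and need not be the tempering path. The proof uses only that $S$ is joined to the identity through flows with polynomial local bounds, polynomial local bi-Lipschitz constants, and regular potentials. Any conditional flow with these properties, whatever its depth, can therefore be replaced by eight coupling layers at polynomial cost.

#### 3.2.1 Verifiable sufficient conditions for Assumption 3.1

**Proposition 3.1.** *Let $R,R'\le A$ be integers such that $\gamma(\mathcal B^c)$, $\mathbb P(M\notin\mathcal B)$ and $\mathbb P(Y\notin\mathcal Y)$ are at most $\epsilon$. Suppose that on $\mathcal B$ the posterior density is proportional to $e^{-V(m,y)}$, where $V$ is $A$-regular on $\mathcal B\times\mathcal Y$. Then Assumption 3.1 holds with accuracy $2\epsilon$ and size*

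*(a) $(A\kappa/\epsilon)^C$, if each $V(\cdot,y)$ is a convex function plus a function of oscillation at most $\log\kappa$;*

*(b) $(A/\epsilon)^{Cd}$, with no further condition.*

The proof is in Appendix C.2. Part (a) gives INNs of polynomial size for linear inverse problems with regular log-concave priors, including nonsmooth ones such as the Laplace prior. Part (b) allows any number of modes and any measurement dimension.

For a Lipschitz and efficiently computable forward model, part (b) covers the geoacoustic setting of Shekhar et al. (2026) after a change of units. There $d=2$, $d_y=70$, and the prior is uniform on a box. That problem is not realizable with a Gaussian latent variable, because $T^{-1}(Y,Z)$ has full support and $X$ does not.

### 3.3 Variational training without realizability

Total variation is the $f$-divergence with $f(x)=(x-1)^+$, whose conjugate is the identity on $[0,1]$. For $T,T'\in\mathcal T_{A'}$, let $g_{T,T'}(y,z)$ be the indicator that the density of $\gamma$ at $z$ exceeds the density of $S(S'^{-1}(Z;y);y)$ at $z$. Let $\mathcal G$ be the class of these critics, which are those of Yatracos (1985). Given $n$ independent copies of $(X,Y,Z)$, the empirical version of (1) defines

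$$\hat T_n\in\operatorname*{arg\,min}_{T\in\mathcal T_{A'}}\ \max_{g\in\mathcal G}\ \frac1n\sum_{i=1}^n\big[g(Y_i,Z_i)-g(Y_i,T_z(X_i))\big].$$

**Theorem 3.3.** *Under Assumption 3.1, with $A'$ as in Theorem 3.1, with probability at least $1-\alpha$,*
$$\operatorname{Err}(\hat T_n)\le C\epsilon+C\sqrt{\frac{A'^2+\log(1/\alpha)}{n}}.$$

The proof is in Appendix C.3. The learner needs only the simulated pairs $(M_i,Y_i)$ and the number $A'$. It does not need to know the prior or the annealing scheme.

### 3.4 The price of invertibility

Let $d=2\ell$, $\sigma=1$ and $M\sim\gamma$. For a table $\phi:\{\pm1\}^\ell\times\{\pm1\}^\ell\to\{0,1\}$, define

$$F_\phi(u,v)=\big(\Lambda u,\;f_\phi(u,v)\big),\qquad f_\phi(u,v)=\phi(\operatorname{sgn}u,\operatorname{sgn}v)\min\{\chi(u),\chi(v)\}.\tag{4}$$

Here $\Lambda=\lceil30\ell\log(\ell/\epsilon)\rceil$, and $\chi(u)$ is $20\ell\min_i|u_i|-1$ clipped to $[0,1]$. The function $f_\phi$ is $20\ell$-Lipschitz.

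To allow arbitrary architectures, we define a *$(W,Q)$-evaluator*. This is a deterministic algorithm that receives $(y,z)$, reads a string of $W$ bits, and makes at most $Q$ queries for values or derivatives of $F$. For almost every input it returns $T^{-1}(y,z)$ and $|\det DT^{-1}(y,z)|$, where $T$ is a locally bi-Lipschitz homeomorphism. The string represents the trained weights and may depend on $F$ in any way. The algorithm may not.

**Theorem 3.4.** *There are universal $\epsilon_0,c_0>0$ such that the following hold for $\epsilon\le\epsilon_0$.*

*(a) Every problem (4) is sampled exactly by rejection with $O(1)$ queries on average over $Y$. There is also an evaluator that achieves $\operatorname{Err}(T)\le\epsilon$ for every $\phi$, with*
$$W\le(\ell/\epsilon)^C,\qquad Q\le\ell^C\epsilon^{-2}e^{C\sqrt{\log(1/\epsilon)}}.$$

*(b) If an evaluator with $1\le W\le\epsilon^22^\ell$ achieves $\mathrm{TV}(P_{T(X)},P_{Y,Z})\le\epsilon$ for every $\phi$, then $Q\ge c_0\epsilon^{-2}$.*

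*(c) Suppose $\#\mathrm P\not\subseteq\mathrm{FP/poly}$. There are tables $\phi_\ell$ for which $F_{\phi_\ell}$ is a ReLU network of polynomial size, but no coupling networks (2) of size polynomial in $\ell$ and $\log(1/\epsilon)$ achieve $\operatorname{Err}(T)\le\epsilon$. Here size counts the layers, the units, the bits of the weights, and the logarithm of a bound on the subnetworks.*

The proof is in Appendix C.4. For $\ell=\lceil\log^2(1/\epsilon)\rceil$, parts (a) and (b) show that the optimal number of queries, with polynomially many stored bits, is $\epsilon^{-2+o(1)}$.

## 4 Conclusion

Up to polynomial factors in size and accuracy, coupling INNs represent exactly the posteriors that annealed Metropolis–Hastings can reach. This replaces realizability by a condition that can be checked with mixing-time arguments.

The results concern representation and sample complexity. Our networks simulate circuits, and we do not claim that gradient descent finds them or that they run faster than the chain. Noise-free measurements are not covered. It also remains open when the Lipschitz constants can be kept independent of $\epsilon$ at polynomial size.

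## A Additional Background

A probability measure $\nu$ is *$\psi$-isoperimetric* if, for all measurable $E_1,E_2$,
$$\nu\big((E_1\cup E_2)^c\big)\ge\psi\operatorname{dist}(E_1,E_2)\min\{\nu(E_1),\nu(E_2)\}.$$
The image of such a measure under a $J$-Lipschitz map is $(\psi/J)$-isoperimetric. Reweighting it by a factor with values in $[1,\kappa]$ gives a $(\psi/\kappa)$-isoperimetric measure. Both of the following facts are in Lovász and Simonovits (1993).

**Fact A.1.** A log-concave probability density on a convex body of diameter $\Delta$ is $(1/\Delta)$-isoperimetric.

**Fact A.2.** Let $P$ be a lazy reversible kernel with atomless stationary law $\pi$, and let $0<s<1/2$. Suppose that $\int_EP(m,E^c)\,d\pi\ge\Phi(\pi(E)-s)$ whenever $s<\pi(E)\le1/2$. Then every probability measure $\nu\le2\pi$ satisfies $\mathrm{TV}(\nu P^\tau,\pi)\le2s+2(1-\Phi^2/2)^\tau$.

## B Proof of Theorem 3.1

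We may assume that $\epsilon$ is below a universal constant. *Polynomial* means at most $(A/\epsilon)^C$, and *efficient* means computed by a Boolean circuit of polynomial size. Write $[n]=\{0,\dots,n-1\}$, and set
$$\eta=\epsilon/K,\qquad L=\text{the least power of two}\ \ge\eta^{-2},\qquad\delta=\eta/(KL\tau).$$

The construction uses polynomially many fair random bits, the *seeds*. They do not depend on $y$ and will be frozen at the end. Until Appendix B.5 we fix a $y\in\mathcal Y$ for which (AN3) holds, and omit it from the notation.

Let $m_0,m_1,\dots$ be a stationary trajectory of $P_k$, observed every $\tau$ steps. For $|f|\le1$, the measure $\nu=(1+\frac12(f-\pi_kf))\pi_k$ is a probability measure bounded by $2\pi_k$. For $j\ge1$, (AN3) gives
$$\operatorname{Cov}(f(m_0),f(m_j))=2(\nu P_k^{j\tau}-\pi_k)f\le4\eta^2.$$
Consequently
$$\mathbb E\Big|\frac1L\sum_{j\in[L]}f(m_j)-\pi_kf\Big|\le\sqrt{1/L+4\eta^2}\le3\eta.\tag{5}$$

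### B.1 The chain as a random permutation

**Cells.** Let $\rho\le\sigma$ be a negative power of two, with $1/\rho$ a sufficiently large polynomial. Divide $\mathcal B$ into cells $\rho(c+[0,1)^d)$ indexed by $c\in\Omega\subset\mathbb Z^d$, so that $|\Omega|=(2R/\rho)^d$. All circuits see $y$ only through $\bar y=\lfloor y/\rho\rfloor$. Let $\tilde U_k(c)$ be the computed value of $U_k(\rho c,\rho\bar y)$. By (AN4), it is within $\delta$ of $U_k(m,y)$ throughout the cell.

For a nonnegative function $w$ on cells, $\operatorname{hist}(w)$ denotes the law that is uniform within each cell and has cell masses proportional to $w$. A *weight* is a function $w:\Omega\to\{1,2,\dots\}$.

**Proposals.** Choose integers $r(j)\ge0$, $j\in\mathbb Z$, with polynomially bounded support, whose sum $D_1$ is a polynomially bounded power of two, and whose histogram at mesh $\rho$ is within $\delta/d$ of $\mathcal N(0,h^2)$. Let $\bar\mu_k(c)\in\mathbb Z^d$ be the rounded computed value of $\mu_k(\rho c,\rho\bar y)/\rho$. Define
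$$r_k(c,c')=2^{e}\prod_{i=1}^d r\big(c'_i-\bar\mu_k(c)_i\big),\qquad D=\sum_{c'\in\mathbb Z^d}r_k(c,c')=2^eD_1^d.$$
The integer $e\in[d_2]$ is chosen so that $DL=H^{d_2}$ for an integer $H$. Then $H\le2D_1^2L$ is polynomial.

For every $m$ in cell $c$, the law $\operatorname{hist}(r_k(c,\cdot))$ is within $2\delta$ of $\mathcal N(\mu_k(m,y),h^2I)$. Coordinatewise table lookup and mixed-radix conversion give a bijection, efficient in both directions, between $[D]$ and $\{(c',j):j\in[r_k(c,c')]\}$.

The *lattice chain* of a weight $w$ at stage $k$ is the lazy Metropolis–Hastings chain on $\Omega$ with target proportional to $w$ and proposal $r_k/D$.

**Lemma B.1.** *Suppose $\mathrm{TV}(\operatorname{hist}(w),\pi_k)\le C\delta$. Start $P_k$ from a law $\nu\le2\pi_k$, and start the lattice chain in the same cell. The chains can be coupled to occupy the same cells for $n$ steps, except with probability $Cn\delta$.*

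*Proof.* Let $\tilde P$ be the lazy Metropolis–Hastings kernel on $\mathcal B$ with target $\operatorname{hist}(w)$ and proposal $\operatorname{hist}(r_k(c,\cdot))$. Its sequence of cells is the lattice chain. Let $\Gamma$ and $\tilde\Gamma$ be the joint densities on $\mathbb R^{2d}$ of a stationary state and its proposal, for $P_k$ and $\tilde P$ respectively. Then $\|\Gamma-\tilde\Gamma\|_1\le C\delta$.

The law of one stationary transition of $P_k$ has density $\frac12\min\{\Gamma(m,m'),\Gamma(m',m)\}$ off the diagonal, and the rest of $\pi_k$ lies on the diagonal. The same description applies to $\tilde P$. The two laws are therefore within $C\delta$, which gives
$$\int\mathrm{TV}\big(P_k(m,\cdot),\tilde P(m,\cdot)\big)\,\pi_k(dm)\le C\delta.$$
Couple the transitions maximally while the states agree. Since $\nu P_k^j\le2\pi_k$ for all $j$, each step causes a first disagreement with probability at most $C\delta$. ∎

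**Permutations.** Put
$$G(w)=\{(c,i,s):c\in\Omega,\ i\in[w(c)],\ s\in[D]\}.$$
We use two kinds of permutation of $G(w)$.

- A *refresh* adds a random integer to $i$ modulo $w(c)$, and another to $s$ modulo $D$. Both integers are read from the seeds. The first is uniform on a dyadic range of length at least $\max w/\delta$, and the second is uniform on $[D]$.
- The *swap* first identifies $(i,s)$ with a pair $(c',j)$, where $j\in[w(c)r_k(c,c')]$. If $c'\in\Omega$ and $j<w(c')r_k(c',c)$, it replaces $(c,c',j)$ by $(c',c,j)$. Otherwise it does nothing. It then converts back. This is an involution.

A *step* consists of a refresh, then the swap or the identity according to one seed bit, then another refresh. Each step uses new seeds. A step and its inverse are efficient and need $O(1)$ evaluations of $w$ and $\bar\mu_k$.

Follow one point through successive steps. At a cost of $2\delta$ per step in total variation, each refresh makes $(i,s)$ exactly uniform given the past. The swap then proposes $c'$ with probability $r_k(c,c')/D$ and accepts it with the Metropolis–Hastings probability. Thus the cells follow the lattice chain. Given all the cells, the pairs $(i,s)$ seen between steps are independent and uniform.

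### B.2 Regions of nearly equal size

Let $\mathcal Z_k=\int_{\mathcal B}e^{-U_k}$, so that $\mathcal Z_{k+1}/\mathcal Z_k=\pi_k(e^{U_k-U_{k+1}})$. We estimate these ratios by a pilot run.

Draw the initial cell from a product table within $\delta$ of the cell law of $\pi_0$. At stage $k$, use a weight within $1$ of $e^{A-\tilde U_k}/\delta$. It has polynomially many digits and satisfies the hypothesis of Lemma B.1. Run $L\tau$ steps, record the cell after every $\tau$ steps, and pass the last cell to the next stage.

By (AN2), (AN3) and Lemma B.1, each stage adds at most $\eta^2+CL\tau\delta$ to the distance between its recorded cells and those of a stationary trajectory. This distance is therefore at most $C\eta$ at every stage.

Define $\hat{\mathcal Z}_{k+1}/\hat{\mathcal Z}_k$ as the average of $e^{\tilde U_k-\tilde U_{k+1}}$ over the recorded cells, computed to within $\delta$. Take $\hat{\mathcal Z}_0$ with relative error at most $\delta$. The summands lie in $[1/2,2]$, so (5) gives
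$$\mathbb E\Delta_k\le C\eta,\qquad\text{where }\ \Delta_k=|\log(\lambda_{k+1}/\lambda_k)|,\quad\lambda_k=\mathcal Z_k/\hat{\mathcal Z}_k.\tag{6}$$
By Markov's inequality, the event $\mathcal E=\{\sum_k\Delta_k\le1/10\}$ has probability at least $1-C\epsilon$. On $\mathcal E$, every $\lambda_k$ lies in $[0.8,1.2]$.

Set $\theta_k(c)=\rho^de^{-\tilde U_k(c)}/\hat{\mathcal Z}_k$. Writing $\pi_k(c)$ for the mass of the cell, we have $\theta_k(c)=\lambda_k\pi_k(c)(1+O(\delta))$. Let
$$N=\lceil2d(2R/\rho)^2/\delta^2\rceil,\qquad N_*=N^{d_2}.$$
Compute a positive integer $n_k(c)$ within $2$ of $N\theta_k(c)^{1/d_2}$, and cap it at $4N$. The cap is inactive on $\mathcal E$. Define
$$w_k(c)=n_k(c)^{d_2}.$$
We use perfect powers so that a cell can later be expanded by the factor $w_k(c)$ with only polynomial stretching in each coordinate.

If $N\theta_k(c)^{1/d_2}\ge d/\delta$, then $w_k(c)=N_*\theta_k(c)(1+O(\delta))$. In every other cell, both quantities are at most $(2d/\delta)^{d_2}$. Since $d\le2d_2$, those cells contribute at most $|\Omega|(2d/\delta)^{d_2}\le\delta N_*$ in total. Hence, on $\mathcal E$,
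$$\sum_c|w_k(c)-N_*\lambda_k\pi_k(c)|\le C\delta N_*.\tag{7}$$
In particular, $\operatorname{hist}(w_k)$ is within $C\delta$ of $\pi_k$. Also $\lambda_{k+1}\pi_{k+1}\le e^{0.6}\lambda_k\pi_k\le2\lambda_k\pi_k$, so (7) yields
$$\sum_c(w_{k+1}-2w_k)^+\le C\delta N_*,\qquad\Big|\sum_c(w_{k+1}-w_k)\Big|\le C(\Delta_k+\delta)N_*.\tag{8}$$

### B.3 Matching along trajectories

Let $\Sigma_k=G(w_k)\times[L]$. On $\mathcal E$, (7) shows that $|\Sigma_k|/(N_*DL)\in[0.7,1.3]$.

**Lemma B.2.** *There is a partial bijection $\Psi_k$ from $\Sigma_{k+1}$ to $\Sigma_k$ that is efficient in both directions and, given the pilot estimates, uses $O(L\tau)$ evaluations. Given any pilot run in $\mathcal E$, the expected number of unmatched points on the two sides is at most $C(\Delta_k+\eta)N_*DL$.*

*Proof.* Let $G=G(2w_k)$, $E=G(w_k)$ and $E'=G(w_{k+1})\cap G$. By (8), passing from $G(w_{k+1})$ to $E'$ loses at most $C\delta N_*DL$ points of $\Sigma_{k+1}$.

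Using new seeds, let $g_j$ be the composition of the first $j\tau$ steps on $G$. For $x\in G$, call
$$\{(g_jx,j):j\in[L]\}$$
the *row* of $x$. Each $g_j$ is a permutation, so the rows partition $G\times[L]$. Order each row by $j$. Within it, match the $i$-th point of $E'\times[L]$ with the $i$-th point of $E\times[L]$ whenever both exist.

To find the partner of a point with index $j$, apply $g_j^{-1}$, regenerate the row, and count. This takes at most $2L\tau$ steps and works in either direction.

Let $f=\mathbf 1_E-\mathbf 1_{E'}$. The number of unmatched points in the rows is exactly
$$\sum_{x\in G}\Big|\sum_{j\in[L]}f(g_jx)\Big|.$$
Since $|G|\le CN_*D$, it suffices to show that, for $x$ uniform on $G$,
$$\mathbb E\Big|\frac1L\sum_jf(g_jx)\Big|\le C(\Delta_k+\eta).\tag{9}$$

Treat the refreshes as exact, at a cost of $CL\tau\delta\le C\eta$. Let $c_j$ be the cell of $g_jx$, and let $\bar f(c)$ be the average of $f$ over the points of $G$ with cell $c$. Given the cells, the variables $f(g_jx)-\bar f(c_j)$ are independent and centered, with variance at most one. Their average has expected absolute value at most $L^{-1/2}\le\eta$.

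The cells form a stationary lattice chain, and $\operatorname{hist}(2w_k)$ is within $C\delta$ of $\pi_k$. Lemma B.1 and (5) give
$$\mathbb E\Big|\frac1L\sum_j\bar f(c_j)-\pi_k\bar f\Big|\le C\eta.$$
Finally, $\pi_k\bar f$ is within $C\delta$ of $(|E|-|E'|)/|G|$, whose absolute value is at most $C(\Delta_k+\delta)$ by (8). This proves (9). ∎

Let $\Psi=\Psi_0\circ\cdots\circ\Psi_{K-1}$, a partial bijection from $\Sigma_K$ to $\Sigma_0$. By injectivity, its number of unmatched points is at most the sum of those of its factors. Let $\beta$ be the larger of its unmatched fractions in $\Sigma_K$ and $\Sigma_0$. Lemma B.2 and (6) give
$$\mathbb E[\beta\mathbf 1_{\mathcal E}]\le CK\eta=C\epsilon.\tag{10}$$
Including the pilot run, each of $\Psi$ and $\Psi^{-1}$ uses $O(KL\tau)=O(K^3\tau/\epsilon^2)$ evaluations.

### B.4 Eight coupling layers

Measure $m$ in units of $\rho$, so that cells are unit cubes. This is harmless, because conjugating a coupling layer by a dilation gives a coupling layer. For now, $a$ and $t$ will be efficient integer-valued functions of $\bar y$ and of the integer part of the unchanged block. Wherever we do not specify them, we set $a=1$ and $t=0$. Each such layer is a measurable bijection.

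For integer vectors $\mathsf u\in\mathbb Z^{d_1}$ and $\mathsf v\in\mathbb Z^{d_2}$ with entries in $(-B/2,B/2)$, define
$$\langle\mathsf u,\mathsf v\rangle_1=(\mathsf u_i+B\mathsf v_i+B^2\mathsf v_{d_1+i})_{i\le d_1},\qquad\langle\mathsf u,\mathsf v\rangle_2=(\mathsf v_i+B\mathsf u_i)_{i\le d_2},$$
where missing entries are read as zero. Since $d_1\le d_2\le2d_1$, either vector determines the pair. In each use below, $B$ is a sufficiently large polynomial integer.

**Layers 1 and 2.** On the cell $c=(c_u,c_v)$, first add $\langle c_u,c_v\rangle_1-c_u$ to $u$. This shift depends only on $c_v=\lfloor v\rfloor$. Now $\lfloor u\rfloor$ determines $c$, so a second layer can apply
$$v\mapsto Hn_k(c)\,(v-c_v).$$
Call the composite $\Phi_k$. It maps cell $c$ affinely onto the union of the unit cubes with corners $(\langle c_u,c_v\rangle_1,p)$, where $p\in[Hn_k(c)]^{d_2}$.

There are $H^{d_2}n_k(c)^{d_2}=w_k(c)DL$ such cubes. Mixed-radix conversion identifies them with the points of $\Sigma_k$ over $c$. Thus $\Phi_k$ sends $\operatorname{hist}(w_k)$ to the uniform law on a union of unit cubes indexed by $\Sigma_k$. Our first two layers are $\Phi_K$.

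**Layers 3 to 6.** Suppose $\Psi$ matches the cube with corner $(\mathsf u,\mathsf v)$ to the cube with corner $(\mathsf u^*,\mathsf v^*)$. With a larger base $B$, translate this cube along
$$(\mathsf u,\mathsf v)\to(\langle\mathsf u,\mathsf v\rangle_1,\mathsf v)\to(\langle\mathsf u,\mathsf v\rangle_1,\langle\mathsf u^*,\mathsf v^*\rangle_2)\to(\mathsf u^*,\langle\mathsf u^*,\mathsf v^*\rangle_2)\to(\mathsf u^*,\mathsf v^*).$$
Each arrow adds to one block a vector determined by the other. The first shift depends only on $\mathsf v$. The second is found by decoding $(\mathsf u,\mathsf v)$ and applying $\Psi$. The third is found by decoding $(\mathsf u^*,\mathsf v^*)$ and applying $\Psi^{-1}$. The fourth depends only on $\mathsf u^*$.

**Layers 7 and 8.** Apply $\Phi_0^{-1}$.

Let $S^\circ$ be the composite of the eight layers. After layer 6, the matched part of $\operatorname{hist}(w_K)$ is uniform on the matched cubes of $\Sigma_0$ and has mass at least $1-\beta$. The law $(\Phi_0)_\#\operatorname{hist}(w_0)$ is also uniform on those cubes and gives them mass at least $1-\beta$. Therefore
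$$\mathrm{TV}\big(S^\circ_\#\operatorname{hist}(w_K),\operatorname{hist}(w_0)\big)\le\beta.\tag{11}$$
All coordinates, shifts and scales that occur are polynomially bounded.

### B.5 Completing the proof

Let $\zeta\in[\epsilon/(2A),\epsilon/A]$ be a power of two. Call a vector *safe* if each coordinate is at distance at least $\zeta$ from $\mathbb Z$. Apply Lemma D.1 to every $t$ and every $a-1$, passing the latter through a final ReLU. This gives a flow $S$ whose subnetworks have polynomial size, bound and Lipschitz constant, also in the original units. It agrees with $S^\circ$ at every matched point for which $y/\rho$ and all eight layer inputs are safe.

Draw a point from $\operatorname{hist}(w_K)$. The inputs to layers 1 to 7 of $S^\circ$ have uniform fractional parts. On $\mathcal E$, the matched part of the law of the input to layer 8 is at most $|\Sigma_0|/|\Sigma_K|\le2$ times the image of $\operatorname{hist}(w_0)$ under the first layer of $\Phi_0$. That image also has uniform fractional parts. So the probability that the point is matched and some input is unsafe is at most $Cd\zeta\le C\epsilon$.

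Given $M$, each coordinate of $Y/\rho$ is Gaussian with standard deviation at least one, so its fractional part has density at most $2$. Hence $Y/\rho$ is unsafe with probability at most $4d_y\zeta\le4\epsilon$.

For safe $y/\rho$ and on $\mathcal E$, combining these estimates with (7) and (11) gives
$$\mathrm{TV}\big(S(\cdot\,;y)_\#\pi^y,\gamma\big)\le\mathrm{TV}(\pi^y,\pi_K^y)+\gamma(\mathcal B^c)+C(\beta+\delta+\epsilon).$$
Average over $Y$ and the seeds, bounding the distance by one in all excluded cases. By (3), (10) and Assumption 3.1, the expectation of $\operatorname{Err}(T)$ over the seeds is at most $C\epsilon$. Some value of the seeds attains this bound, and we hard-wire it. Each of the sixteen subnetworks contains one circuit with $O(K^3\tau/\epsilon^2)$ evaluations. ∎

## C Remaining Deferred Proofs

### C.1 Proof of Theorem 3.2

For $\beta\in[0,1]$, replace $(a,t)$ in every layer by $(1+\beta(a-1),\beta t)$. This gives flows $S_\beta$ with $S_0$ the identity and $S_1=S$. The law $\nu_\beta^y$ of $S_\beta^{-1}(Z;y)$ has density proportional to $e^{-V_\beta}$, where
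$$V_\beta(m,y)=\tfrac12\|S_\beta(m;y)\|^2-\log\det D_mS_\beta(m;y).$$
The log-determinant is a sum of eight terms $\pm d_i\log(1+\beta(a-1))$, each evaluated at a layer input. It contains no derivative of a subnetwork. Hence, for arguments of norm at most $r\ge1$, the functions $S_\beta$, $S_\beta^{-1}$ and $V_\beta$ are bounded by $(Ar)^C$ and are $(Ar)^C$-Lipschitz jointly in the argument, $y$ and $\beta$. They can be evaluated to $b$ digits in time polynomial in $A$, $b$ and $\log r$.

Take $R'=\lceil A/\epsilon\rceil$, so that $\mathbb P(Y\notin\mathcal Y)\le\epsilon$. Let $B_r$ be the ball of radius $r=C_0A/\epsilon$, with $C_0$ a large constant. Choose $R\le(Ar)^C$ so that every set $G=S_\beta^{-1}(B_r;y)$ lies in $[-R+1,R-1]^d$. Put $U_k=V_{k/K}$, with $K\le(Ar)^C$ large enough for (AN2). Then (AN4) holds with polynomial size.

Let $s=(\epsilon/K)^2/4$. For $\beta=k/K$, Gaussian concentration gives
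$$\pi_k^y(G)\ge\nu_\beta^y(G)=\gamma(B_r)\ge1-e^{-r^2/8}\ge1-s/4$$
once $C_0$ is large. In particular, restricting $\nu_0^y$ or $\nu_1^y$ to $\mathcal B$ changes it by at most $\epsilon$. This proves (AN1) with accuracy $2\epsilon$.

The law $\pi_k^y(\cdot\mid G)$ is the image of $\gamma(\cdot\mid B_r)$ under an $(Ar)^C$-Lipschitz map. By Fact A.1, it is $(Ar)^{-C}$-isoperimetric. Lemma D.2 now gives (AN3) with polynomial $\tau$ and $1/h$. ∎

### C.2 Proof of Proposition 3.1

For (a), interpolate linearly from $\|m\|^2/2$ to $V$ in $K\le A^C$ stages. Conditions (AN1), (AN2) and (AN4) follow directly. Each $U_k$ is $J_0$-Lipschitz, with $1\le J_0\le A^C$, and is convex up to a function of oscillation at most $\log\kappa$.

Each one-dimensional marginal of $\pi_k^y$ has a $J_0$-Lipschitz log-density on an interval of length at least $2$. Its density is therefore at most $eJ_0$. Let $s=(\epsilon/K)^2/4$ and $J=8edJ_0/s$. The cube $G=[-R+1/J,R-1/J]^d$ then has mass at least $1-s/4$. By Fact A.1, $\pi_k^y(\cdot\mid G)$ is $(2R\sqrt d\,\kappa)^{-1}$-isoperimetric. Lemma D.2 gives (AN3).

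For (b), let $V_*(y)$ be the minimum of $V(\cdot,y)$ over a dyadic grid whose mesh lies between $1/(2A\sqrt d)$ and $1/(A\sqrt d)$. It is $A^{Cd}$-regular and lies in $[\min V,\min V+1]$. Integrating over a small cube that contains the minimizer gives
$$\int_{\mathcal B}e^{-(V-V_*)}\ge e^{-1}(A\sqrt d)^{-d}.$$
Replace $V$ by $\min\{V-V_*,b_0\}$, where $b_0=\lceil1+d\log(2RA\sqrt d)+\log(1/\epsilon)\rceil$. This adds at most $(2R)^de^{-b_0}$ to the unnormalized mass, and so changes the law by at most $\epsilon$. The new potential has oscillation at most $b_0+1$. The proof of (a) applies with $\kappa=e^{b_0+1}\le(A/\epsilon)^{Cd}$. ∎

### C.3 Proof of Theorem 3.3

Let $T^\circ$ be the network of Theorem 3.1, and let
$$L_z(T)=\max_{g\in\mathcal G}\mathbb E[g(Y,Z)-g(Y,T_z(X))].$$
By (3), $L_z(T)\le\operatorname{Err}(T)$.

If the posterior were the one generated by $T^\circ$, the critic $g_{T,T^\circ}$ would attain the average total variation between the posteriors generated by $T$ and $T^\circ$. This distance is at least $\operatorname{Err}(T)-\operatorname{Err}(T^\circ)$. Returning to the true posterior changes the critic's value by at most $\operatorname{Err}(T^\circ)$. Thus
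$$L_z(T)\ge\operatorname{Err}(T)-2\operatorname{Err}(T^\circ).$$

There are at most $|\mathcal T_{A'}|^3$ pairs $(T,g)$. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ all empirical means are within $e_n=C\sqrt{(A'^2+\log(1/\alpha))/n}$ of their expectations. On this event $L_z(\hat T_n)\le L_z(T^\circ)+2e_n$, and so $\operatorname{Err}(\hat T_n)\le3\operatorname{Err}(T^\circ)+2e_n$. ∎

### C.4 Proof of Theorem 3.4

Write $y=(y',y'')\in\mathbb R^\ell\times\mathbb R$, and let $\varphi$ denote the standard Gaussian density in any dimension.

**Proof of (a).** The posterior is the explicit Gaussian law of $M$ given $Y'=y'$, reweighted by $\exp(y''f_\phi-f_\phi^2/2)$. Since $0\le f_\phi\le1$, this factor varies by a ratio of at most $e^{|y''|+1/2}$. Rejection sampling therefore uses at most $\mathbb Ee^{|Y''|+1/2}\le C$ queries on average.

For the network, take $R'=\Lambda^2$ and $R=2\Lambda^2$, and temper the likelihood linearly in $K\le\Lambda^C$ stages. Outside a set of probability $\epsilon/C$, we have $|y''|\le C\sqrt{\log(1/\epsilon)}$. For such $y$, each $\pi_k^y$ is the restriction to $\mathcal B$ of a Gaussian with covariance at most $I$ and mean in $[-R',R']^d$, reweighted by a factor of ratio at most $\kappa=e^{C\sqrt{\log(1/\epsilon)}}$.

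Gaussian tails and Fact A.1 verify Lemma D.2 with $G=[-R+1,R-1]^d$, giving $\tau\le\Lambda^C\kappa^2$. Apply Theorem 3.1 at accuracy $\epsilon/C$. Its proof uses the circuits in (AN4) only as black boxes, so we replace each by one query to $F_\phi$. The stored string consists of the seeds.

**Recovering the marginal density.** For any $T$, put
$$\hat p(y,z)=p_X(T^{-1}(y,z))\,|\det DT^{-1}(y,z)|\,/\,\varphi(z).$$
The density of $T(X)$ is $\hat p(y,z)\varphi(z)$. If $\mathrm{TV}(P_{T(X)},P_{Y,Z})\le\epsilon$, then
$$\mathbb E_Z\int|\hat p(y,Z)-p_Y(y)|\,dy\le2\epsilon.\tag{12}$$

Let $p_0(y)=p_{Y'}(y')\varphi(y'')$, which does not depend on $\phi$. For $s\in\{\pm1\}^\ell$, let $\bar\phi_s$ be the mean of the row $\phi(s,\cdot)$, and set
$$\mathcal Y_s=\{y:\ s_iy_i'\ge\Lambda/(5\ell)\text{ for all }i,\ \ 1\le y''\le2\}.$$
A union bound and symmetry give $\int_{\mathcal Y_s}p_0\ge2^{-\ell}/10$.

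Given $Y'=y'$, the block $u$ is Gaussian with mean $\Lambda y'/(1+\Lambda^2)$ and covariance $I/(1+\Lambda^2)$. For $y\in\mathcal Y_s$, we therefore have $\operatorname{sgn}u=s$ and $\chi(u)=1$, except with probability $\ell e^{-\Lambda^2/(450\ell^2)}\le\epsilon$. The signs of $v$ are uniform and independent of $\chi(v)$. It follows that on $\mathcal Y_s$,
$$\Big|\frac{p_Y(y)}{p_0(y)}-1-\bar\phi_s\,\omega(y'')\Big|\le4\epsilon,\qquad\omega(x)=\mathbb E\,e^{x\chi(v)-\chi(v)^2/2}-1.$$
Since $\mathbb P(\chi(v)=1)\ge0.9$, we have $\omega\ge1/2$ on $[1,2]$.

Draw $s$ uniformly, $y$ from $p_0$ conditioned on $\mathcal Y_s$, and $Z\sim\gamma$. The law of $y$ has density at most $10p_0$. By (12),
$$\hat\phi_s=\frac{\hat p(y,Z)/p_0(y)-1}{\omega(y'')}\qquad\text{satisfies}\qquad\mathbb E|\hat\phi_s-\bar\phi_s|\le48\epsilon.\tag{13}$$
Computing $\hat\phi_s$ takes one run of the evaluator.

**Proof of (b).** Suppose $1\le Q\le c_0\epsilon^{-2}$. Choose independent uniform signs $\theta_s$. Given these, let the entries of row $s$ be independent Bernoulli variables with mean $1/2+500\epsilon\theta_s$. Since $2^\ell\ge\epsilon^{-2}$, the expected distance of $\bar\phi_s$ from this mean is at most $\epsilon$. By (13) and Markov's inequality, the sign of $\hat\phi_s-1/2$ equals $\theta_s$ with probability at least $0.9$.

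Near any point, $F_\phi$ depends on at most one table entry. So the evaluator reads at most $Q$ entries. Let $n=\lceil2^\ell/(100Q)\rceil$, and let $I$ consist of $s$ and $n-1$ other uniformly chosen rows. Abort the evaluator if it reads a row in $I\setminus\{s\}$. This has probability at most $Q(n-1)/(2^\ell-1)\le0.02$.

Condition on $I$ and on the rows outside $I$. The $n$ remaining rows, together with their signs, are independent. Their mutual informations with the stored string therefore sum to at most $W$. Moreover, $s$ is uniform in $I$. By Pinsker's inequality, replacing row $s$ and its sign by an independent copy, while keeping the string and the query limit, changes the success probability by at most
$$\sqrt{W/(2n)}\le\sqrt{50c_0}.$$

After this replacement, the only information about $\theta_s$ comes from at most $Q$ independent coins. Each contributes relative entropy at most $C\epsilon^2$ between the two signs. The success probability is then at most $1/2+C\epsilon\sqrt Q$. Altogether $0.9\le0.52+C\sqrt{c_0}$, which is false for small $c_0$.

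**Proof of (c).** Let $\phi_\ell(s,x)$ indicate that the assignment $x$ satisfies the Boolean formula encoded by $s$. Because $\chi$ vanishes near the coordinate hyperplanes, the construction in Lemma D.1 represents $F_{\phi_\ell}$ exactly by a ReLU network of polynomial size.

Take $\epsilon=2^{-2\ell}/1000$, with $\ell$ large, and suppose that networks as in (c) exist. For each individual $s$, (13) gives
$$\mathbb E|\hat\phi_s-\bar\phi_s|\le48\cdot2^\ell\epsilon\le2^{-\ell}/20.$$
With probability at least $4/5$, the number $2^\ell\hat\phi_s$ is thus within $1/4$ of the number of satisfying assignments.

The pair $(y,Z)$ lies in a ball of radius $\operatorname{poly}(\ell)$ with probability at least $0.99$. There $\hat p/p_0$ is $2^{\operatorname{poly}(\ell)}$-Lipschitz and can be evaluated to polynomially many digits in polynomial time, since the determinant is a product of powers of the scales. The entire function $\omega$ can be replaced by a hard-wired Taylor polynomial. So a randomized circuit of polynomial size counts satisfying assignments with success probability at least $3/4$. Majority voting and fixing the random bits (Adleman, 1978) give $\#\mathrm P\subseteq\mathrm{FP/poly}$, a contradiction. ∎

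## D Details of Technical Lemmas

### D.1 Lipschitz simulation of circuits

**Lemma D.1.** *Let $B$ and $1/\zeta\ge4$ be powers of two. Suppose a circuit with $N$ gates computes $g:(\mathbb Z\cap[-B,B))^k\to(\mathbb Z\cap[-B,B])^l$. Then some ReLU network equals $g(\lfloor x\rfloor)$ at every $x\in[-B,B)^k$ whose coordinates are at distance at least $\zeta$ from $\mathbb Z$. Its weights are dyadic. Its size, bit length, supremum and Lipschitz constant are polynomial in $N,k,l,B,1/\zeta$.*

*Proof.* At distance at least $\zeta/2$ from $\mathbb Z$, each binary digit of $\lfloor x_i\rfloor+B$ agrees with a continuous piecewise linear function with $O(B)$ breakpoints. Implement AND as $(b+b'-1)^+$ and NOT as $1-b$. This gives a network $\tilde g$ that equals $g(\lfloor x\rfloor)$ at all such points.

Let $\chi_0$ be a piecewise linear, $(2/\zeta)$-Lipschitz function with values in $[0,1]$. Choose it to vanish outside $[-B,B]$ and within $\zeta/2$ of $\mathbb Z$, and to equal one at the points of $[-B,B]$ at distance at least $\zeta$ from $\mathbb Z$. Put $\chi_*(x)=\min_i\chi_0(x_i)$, and output, coordinatewise,
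$$\max\big\{-B\chi_*(x),\ \min\{\tilde g(x),B\chi_*(x)\}\big\}.$$
Where $\chi_*>0$, the function $\tilde g$ is locally constant. Where $\chi_*=0$, the output is zero. Each output coordinate is therefore bounded by $B$ and is $(2B/\zeta)$-Lipschitz. Where $\chi_*=1$, the output is $g(\lfloor x\rfloor)$. ∎

### D.2 Mixing of random-walk Metropolis

The following is the standard conductance argument; compare Dwivedi et al. (2019).

**Lemma D.2.** *Let $\pi\propto e^{-U}$ on $\mathcal B$, where $U$ is $J$-Lipschitz and $J\ge1$. Let $0<s<1/2$ and $0<\psi\le1$. Suppose $G\subset\mathcal B$ is at distance at least $1/J$ from $\mathcal B^c$, that $\pi(G)\ge1-s/4$, and that $\pi(\cdot\mid G)$ is $\psi$-isoperimetric. Then lazy random-walk Metropolis with $h=1/(32J\sqrt d)$, started from any $\nu\le2\pi$, is within $4s$ of $\pi$ after $CdJ^2\psi^{-2}\log(1/s)$ steps.*

*Proof.* Let $P$ be the non-lazy kernel. A proposal has expected length at most $1/(32J)$. From a point of $G$, it leaves $\mathcal B$ with probability at most $1/32$, and it is otherwise rejected with probability at most $1/32$. Proposals from two points within distance $h/4$ differ by at most $1/8$ in total variation. For two such points of $G$, the transitions therefore differ by at most $1/4$.

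Let $s<\pi(E)\le1/2$, and define
$$E_1=\{m\in G\cap E:P(m,E^c)<\tfrac14\},\qquad E_2=\{m\in G\setminus E:P(m,E)<\tfrac14\},$$
and $E_3=G\setminus(E_1\cup E_2)$. The previous paragraph gives $\operatorname{dist}(E_1,E_2)\ge h/4$. By reversibility,
$$\int_EP(m,E^c)\,d\pi\ge\pi(E_3)/8.$$

If both $E_1$ and $E_2$ have mass at least $\pi(E)/2$, isoperimetry gives $\pi(E_3)\ge\psi h\,\pi(E)/8$. Otherwise,
$$\pi(E_3)\ge\pi(E)-s/4-\pi(E)/2\ge\pi(E)/4.$$
In both cases the lazy kernel satisfies Fact A.2 with $\Phi=\psi h/128$, and the claim follows. ∎
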